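# The Rejection Rate of Rank Ensembles under Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector is easier to trust if it abstains whenever another training set could have reversed its prediction. Perini and Davis showed that, when only the decision threshold is refitted, a confidence of $1-2e^{-T}$ costs a rejection rate of $O(\sqrt{T/n})$ for every continuous score distribution. Many detectors, however, combine the training ranks of $d$ features or base scores, and retraining changes those ranks too. We ask which combination rules keep the guarantee, and answer this for all continuous, symmetric, increasing rules. Up to absolute constants, the worst-case rejection rate is asymptotically $d\kappa\sqrt{T/n}$, where $\kappa\in[1/2,\infty]$ is a weighted count of the rank thresholds needed to describe a level set of the rule. The rate vanishes if and only if no dependence structure gives the combined score an atom. Among affine equivariant rules, only order statistics such as the median and the maximum have a vanishing rate. For the average of three or more ranks, every test example can be unstable. A rounded average restores the guarantee at an optimal price.

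## 1 Introduction

Anomaly detectors usually work without labels, so a user cannot check how often they are right. The user can still ask whether a prediction would survive retraining. An alarm that disappears with the next training set is a poor basis for action.

Learning to Reject lets the detector pass such cases to a person. Perini and Davis [14] proposed RejEx, which rejects an example when the stability estimate ExCeeD [15] gives it confidence at most $1-2e^{-T}$. Their analysis shows that this is cheap. Only an $O(\sqrt{T/n})$ fraction of the examples is rejected, whatever the continuous distribution of the scores.

That analysis treats the scores as draws from a fixed population, so retraining only moves the threshold. The simplest detectors for which retraining does more are *rank ensembles*. These convert several scores into training ranks and combine them, for instance by an average or a maximum [18]. The tail scores inside COPOD and ECOD [9, 10] also have this form. Rank ensembles are natural candidates for a distribution-free guarantee, because each rank is nearly uniform and moves by only $O(n^{-1/2})$. However, ranks that move in different directions can reorder the examples. Which combination rules keep the guarantee?

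This paper answers the question with three contributions. First, we determine the worst-case rejection rate of every symmetric rule at the scale $n^{-1/2}$, with sharp dependence on the rule, the ensemble size and the confidence level. No smoothness is assumed. Second, we characterize the rules whose rejection rate vanishes, and give a rejector that certifies stability from one training set. Third, we apply these results to standard rules. The median and the maximum keep the guarantee. The average can lose it completely, and we determine the cost of repairing it.

## 2 Preliminaries and notation

**Rank ensembles.** Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ on $\mathbb R^d$ with continuous marginals, where $d\ge2$. The coordinates are features, or the scores of fixed base detectors. The training frequencies of an example $x$ are
$$\psi_{n,j}(x_j)=\tfrac1n\,|\{i: X_{ij}\le x_j\}|,\qquad \psi_n(x)=\big(\psi_{n,j}(x_j)\big)_{j\le d}.$$

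A *rule* is a continuous, permutation invariant function $\phi:[0,1]^d\to\mathbb R$ such that $\phi(u)<\phi(v)$ whenever $u_j<v_j$ for all $j$. The anomaly score is $\hat s(x)=\phi(\psi_n(x))$. Given a contamination factor $\gamma\in(0,1)$, put $k=\lceil\gamma n\rceil$. The detector predicts $\hat Y(x)=1$ if $\hat s(x)$ is at least the $k$-th largest training score, and $\hat Y(x)=0$ otherwise. With a single coordinate, this is the setting of [14].

**Stability and rejection.** Let $p(x)=\mathbb P(\hat Y(x)=1)$, where the probability is over the training set. We use the confidence $|2p(x)-1|$ and the threshold $1-2e^{-T}$ of [14], with $T\ge4$ throughout. Thus $x$ is *unstable* if
$$e^{-T}\le p(x)\le1-e^{-T},$$
and *stable* otherwise. The *rejection rate* $\mathcal R_n(P,\gamma)$ is the $P$-mass of the unstable examples. A rejector that accepts only stable examples must reject at least this much. The worst-case rates are
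$$\mathcal R^*_n(\gamma)=\sup_P\mathcal R_n(P,\gamma),\qquad \mathcal R^*_n=\sup_{0<\gamma<1}\mathcal R^*_n(\gamma).$$
Limits in $n$ keep $\phi$, $d$ and $T$ fixed.

**Copulas and level sets.** A copula is a law on $[0,1]^d$ with uniform marginals. Applying the marginal distribution functions preserves ranks almost surely, so we may take $P$ to be a copula.

Let $\Pi$ be the uniform law on the cube, and write $f\,\Pi$ for the measure with density $f$. If a measure $\mu$ has total mass $|\mu|$ and marginal densities $f_j\le1-c$ with $c>0$, then
$$\bar\mu=\mu+(1-|\mu|)^{1-d}\prod_j\big(1-f_j(u_j)\big)\,\Pi\tag{1}$$
is a copula with $\bar\mu\ge\mu+c^d\,\Pi$.

Put $L_\lambda=\{u\in(0,1)^d:\phi(u)=\lambda\}$. This set meets each line parallel to $\mathbf 1=(1,\dots,1)$ at most once, so $\Pi(L_\lambda)=0$. Define $\lambda_\gamma$ by $\Pi(\phi\ge\lambda_\gamma)=\gamma$. The nonempty level sets are exactly the sets $L_{\lambda_\gamma}$.

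We often use the DKW inequality [12]: an empirical distribution function is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2n\epsilon^2}$.

## 3 Methodology

We study the following problem.

***Given:*** A rule $\phi$, a sample size $n$ and a confidence parameter $T$;

***Do:*** Find the worst-case rejection rate, and a rejector that accepts only stable examples.

The answer depends on the shape of the level sets. A piece of a level set that lies in a hyperplane $\{u_j=a\}$ is harmless, because uniform marginals limit the mass near it. A slanted piece can carry positive mass. The examples on it are tied in the population, and sampling noise decides their order.

### 3.1 Determining the Worst-Case Rejection Rate

Let $\sigma(a)=\sqrt{a(1-a)}$, so that $\psi_{n,j}(a)$ has standard deviation $\sigma(a)/\sqrt n$.

**Definition 3.1 (Cut weight).** A set $V\subseteq(0,1)$ *cuts* $L_\lambda$ if every point of $L_\lambda$ has a coordinate in $V$. Put
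$$\kappa_\gamma=\inf\Big\{\sum_{a\in V}\sigma(a): V\text{ cuts }L_{\lambda_\gamma}\Big\},\qquad \kappa=\sup_\gamma\kappa_\gamma .$$

The value $\infty$ is allowed. We always have $\kappa\ge1/2$, because some level set contains $\frac12\mathbf 1$.

**Theorem 3.2 (Worst-case rejection rate).** *For every rule:*

**(a)** *$\mathcal R_n^*\le120\,d\kappa\sqrt{T/n}$ for all $n$;*

**(b)** *$\liminf_n\sqrt n\,\mathcal R^*_n(\gamma)\ge d\kappa_\gamma\sqrt T/30$ for every $\gamma$.*

*Consequently,*
$$\frac{d\kappa\sqrt T}{30}\le\liminf_n\sqrt n\,\mathcal R_n^*\le\sup_n\sqrt n\,\mathcal R_n^*\le120\,d\kappa\sqrt T,$$
*and $\mathcal R_n^*=O(n^{-1/2})$ if and only if $\kappa<\infty$.*

*Proof.* See Supplement A.1 and A.3. ∎

The difficulty in (b) is that the threshold is refitted too, and it can cancel the movement of the ranks. The proof shows that one threshold cannot follow two coordinates that move independently.

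### 3.2 Deciding When the Rejection Rate Vanishes

**Definition 3.3 (Atom size).** Let $\alpha_\gamma=\sup_C C(L_{\lambda_\gamma})$, where $C$ ranges over all copulas, and let $\alpha=\sup_\gamma\alpha_\gamma$.

**Theorem 3.4 (Vanishing rejection rate).** *For every rule:*

**(a)** *if $\alpha_\gamma>0$, then $\liminf_n\mathcal R_n^*(\gamma)>0$;*

**(b)** *$\sup_{T}\liminf_n\mathcal R^*_n\ge\alpha$;*

**(c)** *$\limsup_n\mathcal R_n^*\le2\alpha$.*

*In particular, for each $T\ge4$, $\mathcal R_n^*\to0$ if and only if $\alpha=0$.*

*Proof.* Parts (a) and (b) are proved in Supplement A.2. Part (c) is proved after Theorem 3.6. ∎

### 3.3 Rejecting from a Single Training Set

The user does not know $p(x)$. The following rejector needs only the sorted training scores $\hat s_{(1)}\ge\dots\ge\hat s_{(n)}$. We read order statistics with index below $1$ as $+\infty$, and those with index above $n$ as $-\infty$.

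**Definition 3.5 (Rejector).** Put
$$\epsilon=\sqrt{\frac{T+\ln(2d+4)}{2n}},\qquad \Delta=\lceil2n\epsilon\rceil,\qquad \omega=\sup_{\|u-v\|_\infty\le\epsilon}|\phi(u)-\phi(v)|.$$
Reject $x$ if $\hat s_{(k+\Delta)}-4\omega\le\hat s(x)\le\hat s_{(k-\Delta)}+4\omega$.

Without the margin $4\omega$, this is a band of training frequencies around $1-\gamma$, as in RejEx. Let $\Gamma(\eta)=\sup_{C,\lambda}C(\lambda\le\phi\le\lambda+\eta)$, where $C$ ranges over copulas.

**Theorem 3.6 (Certified stability).** *With probability greater than $1-e^{-T}$, all accepted examples are stable and receive their more probable label, and the rejected mass is at most $6\epsilon+2/n+2\Gamma(6\omega)$.*

*Proof.* Put $S_i=\phi(X_i)$. Call a sample *good* if the empirical distribution functions of the $d$ coordinates and of the $S_i$ all have error at most $\epsilon$. By DKW, this has probability greater than $1-e^{-T}$. On a good sample, $|\hat s-\phi|\le\omega$ everywhere, and so each $\hat s_{(i)}$ is within $\omega$ of $S_{(i)}$.

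Take a second good sample, marked by primes. The numbers of $S_i$ and of $S_i'$ in any half-line differ by at most $\Delta$, so $S_{(k+\Delta)}\le S'_{(k)}\le S_{(k-\Delta)}$. Hence
$$\hat s_{(k+\Delta)}-2\omega\le\hat s'_{(k)}\le\hat s_{(k-\Delta)}+2\omega,\qquad|\hat s'-\hat s|\le2\omega .$$
All good samples therefore agree on every example that the first one accepts. This proves the first claim.

A rejected example has $\phi(x)\in[S_{(k+\Delta)}-6\omega,\,S_{(k-\Delta)}+6\omega]$. The open interval $(S_{(k+\Delta)},S_{(k-\Delta)})$ contains fewer than $2\Delta$ of the $S_i$, so its mass is at most $2\Delta/n+2\epsilon$. Each of the two remaining pieces has mass at most $\Gamma(6\omega)$. ∎

*Proof of Theorem 3.4(c).* A good sample rejects every unstable example, so $\mathcal R_n^*\le6\epsilon+2/n+2\Gamma(6\omega)$. It remains to check that $\limsup_{\eta\to0}\Gamma(\eta)\le\alpha$.

Take $\eta_i\to0$ and near-maximizers $(C_i,\lambda_i)$. Along a subsequence, $\lambda_i\to\lambda$ and $C_i$ converges weakly to a copula $C$. For each $\delta>0$, the portmanteau theorem bounds the limiting mass by $C(|\phi-\lambda|\le\delta)$. As $\delta\to0$, this tends to $C(L_\lambda)\le\alpha$. ∎

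## 4 Related work

We know of no earlier characterization of stable combination rules. Three lines of research are closest.

**1) Stability of detectors.** The confidence metric and the rejection threshold come from [14, 15], where the score distribution is fixed. Lee and Kang [8] let the score itself vary under resampling. They approximate its variance for distance-based out-of-distribution detectors and study the effect on abstention. Our results instead give matching bounds on the unstable mass over all distributions with continuous marginals.

**2) Making an algorithm stable.** Replicable algorithms [6] and their pointwise versions [5, 17] gain stability by changing the learner and sharing a random seed. Papamichalis et al. [13] round the conformal threshold of a fixed score. Liang et al. [11] stabilize rankings by returning sets. We ask which deterministic detectors are already stable. We borrow the idea of rounding from this literature, and the averaging over a path of distributions in Supplement A.2 follows the coin lower bound of [6].

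**3) Aggregation under unknown dependence.** Uniform variables can have a constant sum [4]. This is the starting point of complete mixability [16], which was extended to other aggregation functions in [1]. Kellerer's duality [7] relates the largest mass of a set under given marginals to coverings by coordinate strips, and it suggested Definition 3.1. Cattaneo et al. [2] find the exact worst-case concentration of the maximum, including its linear growth in $d$. These works concern the population score. They do not determine the rejection rate, which depends on the joint movement of the empirical ranks and the refitted threshold.

## 5 Case studies

We answer four questions about concrete rules. All answers are proved, and we report no experiments.

- **Q1.** Which standard rules keep the guarantee?
- **Q2.** How unstable can the average be?
- **Q3.** What does it cost to repair the average?
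- **Q4.** Can the rate vanish without being $O(n^{-1/2})$?

**Q1: Standard rules.** Suppose that $L_{\lambda_\gamma}$ contains a $C^1$ arc along which every coordinate has nonzero derivative. A small multiple of the length measure on a compact subarc has marginal densities at most $1/2$. Then (1) gives $\alpha_\gamma>0$.

This applies at every level to the product rule $-\prod_j(1-u_j)$, which underlies the one-sided scores of COPOD and ECOD. It also settles all *affine equivariant* rules. These satisfy $\phi(cu+b\mathbf 1)=c\phi(u)+b$ whenever $c>0$ and both arguments lie in the cube. They include the mean, trimmed means and averages of the largest ranks.

**Corollary 5.1.** *An affine equivariant rule is either an order statistic, in which case $\mathcal R_n^*=\Theta(d\sqrt{T/n})$, or it satisfies $\liminf_n\mathcal R_n^*(\gamma)>0$ for every $\gamma$.*

*Proof.* Equivariance gives $\phi(b\mathbf 1)=b$, so $\lambda_\gamma\in(0,1)$. Suppose that for some $u$ the value $\phi(u)$ differs from every $u_j$. For small $c>0$, the points $\lambda_\gamma\mathbf 1+c(u-\phi(u)\mathbf 1)$ form an arc as above, and Theorem 3.4(a) applies.

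Otherwise, $\phi(u)$ is always a coordinate of $u$. By continuity, it is the same coordinate throughout the connected set $\{u_1<\dots<u_d\}$. By symmetry and continuity, $\phi$ is an order statistic. Then $\{\lambda\}$ cuts $L_\lambda$, so $\kappa=1/2$. ∎

For even $d$, the lower and upper medians therefore keep the guarantee, while their average does not.

**Q2: The average.** Here the rejection rate can take its largest possible value.

**Theorem 5.2.** *Let $\phi$ be the mean and $d\ge3$. There is a copula $P$ under which $p(x)$ has the same value for almost every $x$, and this value tends to $\gamma$. If $e^{-T}<\min(\gamma,1-\gamma)$, then $\mathcal R_n(P,\gamma)=1$ for all large $n$.*

*Proof.* Write $\{\cdot\}$ for the fractional part and put $q=d-1$. Let $P$ be the law of $x(t)$, where $t$ is uniform on $\mathbb R/\mathbb Z$ and
$$x_j(t)=\{t+j/q\}\quad(j\le q),\qquad x_d(t)=\{-qt\}.$$
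Discard the null set where $qt\in\mathbb Z$. Hermite's identity $\sum_{j\le q}\{t+j/q\}=\{qt\}+(q-1)/2$ shows that the coordinates sum to $d/2$.

For $a,b\in[0,1)$ we have $1[b\le a]=1+a-b-\{a-b\}$. Summing over the coordinates gives
$$\sum_j1[x_j(t')\le x_j(t)]=K(t-t'),\qquad K(t)=d-\lceil q\{t\}\rceil .$$
If the training examples are $x(t_1),\dots,x(t_n)$, then $nd\,\hat s(x(t))=\sum_{i=1}^nK(t-t_i)$. All scores are invariant under a common rotation, so $p(x(t))$ does not depend on $t$.

Now draw the test parameter $t_0$ uniformly. The variables $Z_i=\sum_{l=0}^nK(t_i-t_l)$, for $0\le i\le n$, are exchangeable, and $nd\,\hat s(x(t_i))\in[Z_i-d,Z_i]$.

Given $t_0\ne t_1$, the difference $Z_0-Z_1$ is a constant plus $n-1$ i.i.d. centered terms. These terms are nondegenerate, because the arc where $K=q$ has length $1/q<1$ and every nontrivial rotation moves it. The central limit theorem and dominated convergence give $\mathbb P(|Z_0-Z_1|\le d)\to0$.

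The number of training scores above the test score therefore differs by $o_{\mathbb P}(n)$ from the decreasing rank of $Z_0$, with ties broken at random. That rank is uniform. The test example is flagged exactly when this number is below $k$, which has limiting probability $\gamma$. ∎

The proof also shows that the training frequency of the test score is asymptotically uniform. RejEx rejects only frequencies in a shrinking band around $1-\gamma$, so here it accepts almost everything. Yet an example that it confidently flags is declared normal after retraining with probability tending to $1-\gamma$. This does not contradict [14], since the scores here are refitted.

**Q3: Repairing the average.** Write $\bar u$ for the mean of $u$. For an integer $m\ge1$, define the *rounded average*
$$\phi_m(u)=\max\Big\{\lambda\in\mathbb R:\sum_j\lfloor m(u_j-\lambda)\rfloor\ge0\Big\}.$$

**Corollary 5.3.** *Let $0<\eta\le1$ and $m=\lceil1/\eta\rceil$. Then $\phi_m$ is a rule uniformly within $\eta$ of the mean, with $\kappa\le1/\eta$. Every rule uniformly within $\eta$ of the mean has $\kappa\ge1/(70\eta)$. The best worst-case rejection rate among these rules is therefore asymptotically $\Theta\big(d\eta^{-1}\sqrt{T/n}\big)$.*

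*Proof.* The function $\phi_m$ is symmetric, nondecreasing, and commutes with adding a constant to all coordinates. Hence it is a rule, and it is $1$-Lipschitz for $\|\cdot\|_\infty$. The bounds $y-1<\lfloor y\rfloor\le y$ give $\bar u-1/m\le\phi_m(u)\le\bar u$. At the maximizing $\lambda$, some $m(u_j-\lambda)$ is an integer. So $(\lambda+\mathbb Z/m)\cap(0,1)$ cuts $L_\lambda$, and $\kappa\le m/2\le1/\eta$.

Conversely, let $\phi$ be within $\eta$ of the mean. We may assume $\kappa<\infty$, and also $\eta\le1/14$ because $\kappa\ge1/2$. Let a countable set $V$ cut $L_{1/2}$, and take an interval $I\subseteq[1/4,3/4]$ of length $7\eta$.

Set $\lfloor d/2\rfloor$ coordinates equal to $t\in I$. Set the others equal to the constant in $[1/4,3/4]$ that makes the mean $1/2$ at the midpoint of $I$. At the two ends of $I$, the mean is at least $7\eta/6$ below and above $1/2$. So $\phi$ crosses $1/2$ inside $I$, and it still does after we move the constant slightly to avoid $V$. Hence $V$ meets the interior of $I$. This gives $\kappa\ge0.43\lfloor1/(14\eta)\rfloor\ge1/(70\eta)$. ∎

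The same cutting sets give $\Gamma(\eta)\le d\eta$ for order statistics and $\Gamma(\eta)\le dm\eta$ for $\phi_m$. For these rules $\omega\le\epsilon$. The rejector of Definition 3.5 thus attains the optimal rate, with $T$ replaced by $T+\ln(2d+4)$.

**Q4: Intermediate rules.** Let $d=2$ and $\mathcal T=\{0\}\cup\{\pm4^{-i}:i\ge1\}$, and put
$$\phi(u)=\max_{t\in\mathcal T}\min(u_1-t,\,u_2+t).$$
Every point of $L_\lambda$ has a coordinate in the countable set $\lambda+\mathcal T$, so $\alpha=0$. The points $(\frac12+4^{-i},\frac12-4^{-i})$ lie in $L_{1/2}$ and share no coordinate values, so $\kappa=\infty$. Hence $\mathcal R_n^*\to0$ while $\sqrt n\,\mathcal R_n^*\to\infty$.

## 6 Conclusion and Limitations

We determined when the distribution-free rejection rate of Perini and Davis survives the retraining of a symmetric rank ensemble. It does so exactly when the cut weight is finite, and the rate is then of order $d\kappa\sqrt{T/n}$. Order statistics have the smallest possible cut weight. The average has no vanishing guarantee, and rounding it is an optimal repair up to constants.

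**Limitations.** The results concern the worst case, and the average may be stable on a particular dataset. The lower bounds are asymptotic, and the constants are not optimized. The two bounds of Theorem 3.2 match after taking the supremum over $\gamma\in(0,1)$, but need not match for a fixed $\gamma$. We do not cover asymmetric rules, the two-sided scores of COPOD and ECOD, or the retraining of the base detectors.

# Supplement

## A Theoretical Results

We first record three facts. Let $N(\lambda)=|\{i:\hat s(X_i)\ge\lambda\}|$. By the definition of the threshold,
$$\begin{aligned}\hat s(x)\ge\lambda,\ N(\lambda)<k&\ \Longrightarrow\ \hat Y(x)=1,\\ \hat s(x)<\lambda,\ N(\lambda)\ge k&\ \Longrightarrow\ \hat Y(x)=0.\end{aligned}\tag{2}$$

Next, suppose that the sample comes from a law $P_n$ on the cube, and that $P_n$ converges in total variation to a copula $P$. By DKW and uniform continuity, $\sup|\hat s-\phi|\to0$ in probability. Since $P(0<|\phi-\lambda|\le\eta)\to0$ as $\eta\to0$, the weak law of large numbers gives
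$$\frac{N(\lambda)}n=P(\phi>\lambda)+\frac{|\{i:X_i\in L_\lambda,\ \hat s(X_i)\ge\lambda\}|}n+o_{\mathbb P}(1).\tag{3}$$

Finally, let $A=\{\phi\ge\lambda_\gamma\}$ and
$$h(u)=1_A(u)-\gamma-\sum_j\big(\mathbb E_\Pi[1_A\mid u_j]-\gamma\big).$$
This function is bounded, the signed measure $h\,\Pi$ has zero marginals, and
$$\beta:=\int_Ah\,d\Pi=\int h^2\,d\Pi>0.\tag{4}$$
Indeed, if $h=0$ almost everywhere, then by symmetry $1_A$ is a sum of $d\ge2$ nonconstant i.i.d. variables. The support of such a sum has at least three points, which is impossible.

### A.1 Proof of Theorem 3.2(a)

Put $\ell=T/n$ and $\rho=8d\kappa\sqrt\ell$. We may assume that $\kappa<\infty$ and $\sqrt\ell\le1/100$, since otherwise the bound exceeds $1$. Fix a copula $P$.

**Tail bounds.** For $a\in[\ell,1-\ell]$, put
$$r_a=7\sigma(a)\sqrt\ell,\qquad g_a(s)=\exp\Big(-\frac{ns^2}{2(\sigma(a)^2+s)}\Big).$$
Bernstein's inequality gives $\mathbb P(|\psi_{n,j}(a)-a|\ge s)\le2g_a(s)$.

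For $b\in(0,1)$, the probability that $a$ lies weakly between $b$ and $\psi_{n,j}(b)$ is at most $g_a(|a-b|)$. This follows from Chernoff's bound, because $\sigma^2$ is $1$-Lipschitz and so
$$\mathrm{kl}(a,b)=\int_b^a\frac{a-u}{\sigma(u)^2}\,du\ge\frac{(a-b)^2}{2(\sigma(a)^2+|a-b|)}.$$

Since $\sigma(a)^2\ge\ell/2$, we have $19/n\le r_a\le10\sigma(a)^2$. Thus $g_a(s)\le e^{-2Ts/r_a}$ for $s\ge r_a$, and
$$\int_{r_a}^\infty g_a(s)\,ds\le r_ae^{-2T}/8.\tag{5}$$

**One level.** Fix $\lambda$. Choose $V$ that cuts $L_\lambda$ with $\sum_{a\in V}\sigma(a)\le1.01\kappa$, and let
$$W=(V\cap[\ell,1-\ell])\cup\{\ell,1-\ell\}.$$
This set is finite, and
$$d\sum_{a\in W}r_a\le\rho,\qquad \frac{d|W|}n\le\frac\rho{19},\qquad2d\ell\le\frac\rho{200},\qquad\sqrt\ell\le\frac\rho8 .$$

Call $x$ *displaced* if exactly one of $\phi(x)$ and $\hat s(x)$ is at least $\lambda$. If $x\in[\ell,1-\ell]^d$ is displaced, the segment from $x$ to $\psi_n(x)$ either leaves this cube or meets $L_\lambda$ inside it. In both cases, some $a\in W$ lies weakly between $x_j$ and $\psi_{n,j}(x_j)$ for some $j$.

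**Test examples.** Let $B_\lambda$ be the set of $x$ that are displaced with probability greater than $e^{-T}/2$. Remove the points outside $[\ell,1-\ell]^d$, and those with $|x_j-a|\le r_a$ for some $j$ and $a\in W$. Their mass is at most $2d\ell+2\rho$.

On the remaining set, the union bound and (5) show that the displacement probability has $P$-integral at most $\rho e^{-2T}/4$. By Markov's inequality,
$$P(B_\lambda)\le2d\ell+2\rho+\rho e^{-T}/2\le2.5\rho .$$

**Training examples.** Put $Z=\sum_j\sum_{a\in W}|\psi_{n,j}(a)-a|$. By Markov's inequality and (5),
$$\mathbb P(Z>2\rho)\le\frac1\rho\sum_{j,a}\mathbb E\big(|\psi_{n,j}(a)-a|-r_a\big)_+\le e^{-2T}/4 .$$

Almost surely, if $a$ lies weakly between $X_{ij}$ and $\psi_{n,j}(X_{ij})$, then the rank of $X_{ij}$ lies weakly between $na$ and $n\psi_{n,j}(a)$. This happens for at most $n|\psi_{n,j}(a)-a|+1$ indices $i$. The fraction of training examples outside $[\ell,1-\ell]^d$ is at most $2d\ell+Z$. The displaced fraction is therefore at most $2Z+\rho/10$.

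By Hoeffding's inequality, the fraction with $\phi(X_i)\ge\lambda$ is within $\sqrt\ell$ of its mean, except with probability $2e^{-2T}$. Hence
$$|N(\lambda)/n-P(\phi\ge\lambda)|<5\rho\tag{6}$$
except with probability at most $2.25e^{-2T}<e^{-T}/2$.

**Conclusion.** Countable sets cut all level sets, so $\phi(X)$ has no atoms. Choose $\lambda^\pm$ with $P(\phi\ge\lambda^\pm)=\gamma\mp5\rho$. If the required value is outside $(0,1)$, set $\lambda^\pm=\pm\infty$ and $B_{\lambda^\pm}=\emptyset$.

By (2) and (6), we have $p(x)>1-e^{-T}$ when $\phi(x)\ge\lambda^+$ and $x\notin B_{\lambda^+}$. Likewise, $p(x)<e^{-T}$ when $\phi(x)<\lambda^-$ and $x\notin B_{\lambda^-}$. The remaining mass is at most $10\rho+5\rho=120\,d\kappa\sqrt{T/n}$. ∎

### A.2 Proof of Theorem 3.4(a) and (b)

We show that a perturbation of size $n^{-1/2}$ can reverse the labels on any small part of an atom.

**Lemma A.1.** *Write $L=L_\lambda$. Let $P\ge c\,\Pi$, with $c>0$, be a copula such that $w=P(L)>0$ and $P(\phi>\lambda)=\gamma-w/2$. Let $0<\delta<w/(10d)$, and let $Q=\prod_jQ_j\subseteq[\delta,1-\delta]^d$ be a box with sides at most $\delta$. There are constants $\Theta,\Lambda$ and, for all large $n$, laws $(P_\theta)_{|\theta|\le\Theta}$ with continuous marginals such that:*

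1. *$P_0=P$, and every $P_\theta$ agrees with $P$ on subsets of $L$;*
2. *$\chi^2(P_\theta\,\|\,P_{\theta'})\le\Lambda^2(\theta-\theta')^2/n$;*
3. *$p_\Theta\ge3/4$ and $p_{-\Theta}\le1/4$ on $Q\cap L$, where $p_\theta$ denotes $p$ under $P_\theta$.*

*Proof.* Let $S_j$ consist of the points of $[\delta,1-\delta]$ at distance at least $\delta$ from $Q_j$, and put $S=\prod_jS_j$. Then $P(S^c)\le5d\delta$, so $P(S\cap L)>w/2$.

Choose Lipschitz functions $v_j$ with $v_j(0)=v_j(1)=0$, with $v_j=1$ on $Q_j$, and with $v_j=-1$ on $S_j$. Define
$$P_\theta=P+\frac\theta{\sqrt n}\sum_jv_j'(u_j)\,\Pi,$$
and fix $\Theta$ with $2de^{-\Theta^2/2}\le1/8$. For large $n$ we have $P_\theta\ge c\,\Pi/2$, which gives property 2. Property 1 holds because $\Pi(L)=0$.

The marginal distribution functions of $P_\theta$ are $a+\theta v_j(a)/\sqrt n$. By DKW, with probability at least $7/8$ all the empirical ones are within $\Theta/(2\sqrt n)$ of them.

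Take $\theta=\Theta$. On this event, $\psi_n$ strictly raises every coordinate on $Q$ and strictly lowers every coordinate on $S$. So $\hat s>\lambda$ on $Q\cap L$ and $\hat s<\lambda$ on $S\cap L$. By (3),
$$N(\lambda)/n\le\gamma+w/2-P(S\cap L)+o_{\mathbb P}(1),$$
and the constant on the right is below $\gamma$. Now (2) gives $p_\Theta\ge3/4$ on $Q\cap L$ for large $n$.

For $\theta=-\Theta$ the movements are reversed, and $N(\lambda)/n\ge\gamma-w/2+P(S\cap L)-o_{\mathbb P}(1)$. This gives $p_{-\Theta}\le1/4$ on $Q\cap L$. ∎

**Part (a).** Let $\lambda=\lambda_\gamma$, and take a copula $C$ with $C(L)>0$. Put
$$P=\eta C+(1-\eta)(1+th)\Pi,\qquad t=\frac{\eta\,\big(\gamma-C(\phi>\lambda)-C(L)/2\big)}{(1-\eta)\beta}.$$
By (4), $P$ satisfies the hypotheses of Lemma A.1 for small $\eta>0$. Since $2d\delta<w$, we can choose $Q$ with $P(Q\cap L)>0$.

By property 2, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, $\theta\mapsto p_\theta(x)$ is $\Lambda$-Lipschitz. Each $x\in Q\cap L$ thus has $p_\theta(x)\in[1/4,3/4]$ on a set of parameters of length at least $1/(2\Lambda)$. By Fubini's theorem and property 1, some $\theta$ satisfies
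$$\mathcal R_n(P_\theta,\gamma)\ge\frac{P(Q\cap L)}{4\Lambda\Theta}.$$
The right side is positive and does not depend on $n$.

**Part (b).** Take any copula $C$ and level set $L=L_\lambda$ with $C(L)>0$. Put $P=(1-\eta)C+\eta\Pi$ and $\gamma=P(\phi>\lambda)+P(L)/2$, and apply Lemma A.1. The Cauchy–Schwarz inequality and properties 2 and 3 give
$$\min\{p_0(x),1-p_0(x)\}\ge\tfrac9{16}e^{-\Lambda^2\Theta^2}\qquad(x\in Q\cap L).$$
Finitely many boxes $Q$ cover $[\delta,1-\delta]^d$. For large enough $T$, it follows that $\liminf_n\mathcal R_n(P,\gamma)\ge(1-\eta)C(L)-2d\delta$. Let $\eta,\delta\to0$ and take the supremum over $C$ and $L$. ∎

### A.3 Proof of Theorem 3.2(b)

Write $\lambda=\lambda_\gamma$ and $L=L_\lambda$. If $\alpha_\gamma>0$, the lower limit is infinite by Theorem 3.4(a). We therefore assume that $\alpha_\gamma=0$.

Call $z\in L$ *$j$-flat* if, as $u\to z$, the sign of $\phi(u)-\lambda$ is that of $u_j-z_j+o(\|u-z\|)$.

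**Lemma A.2.** *For every $M<\kappa_\gamma$, there is a finite set $W\subset(0,1)$ with $\sum_{a\in W}\sigma(a)>M$ such that, for each $j$ and $a\in W$, some $j$-flat point $z^{j,a}$ has $j$-th coordinate $a$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For $u,v\in L$, the vector $u-v$ has a nonnegative and a nonpositive coordinate. Hence
$$\|u-v\|_\infty\le\max_{j,l}|(u-v)_j-(u-v)_l|\le2\|\pi u-\pi v\|_\infty .$$
So $\pi|_L$ has a Lipschitz inverse $G$ on $\Omega=\pi(L)$. The set $\Omega$ is open in $\mathbf 1^\perp$, by continuity, strict monotonicity along $\mathbf 1$, and the intermediate value theorem.

For $u$ near a point of $L$, the vector $u-G(\pi u)$ is a multiple of $\mathbf 1$. Thus $\phi(u)-\lambda$ has the sign of $u_j-G_j(\pi u)$. In particular, $G(y)$ is $j$-flat whenever $G$ is differentiable at $y$ and $\nabla G_j(y)=0$.

We use two standard facts about a real Lipschitz function [3]. It is differentiable almost everywhere (Rademacher's theorem). Its gradient vanishes almost everywhere on the preimage of a null set (a consequence of the coarea formula).

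Let $E$ be the set where $G$ is differentiable and every $\nabla G_j$ is nonzero. By the second fact, the image under $G$ of Lebesgue measure on $E$ has absolutely continuous marginals. Suppose that this image is nonzero. Restrict it to a set of positive mass on which all marginal densities are bounded, and rescale it so that they are at most $1/2$. Then (1) gives a copula that charges $L$, contrary to $\alpha_\gamma=0$. So $E$ is null, and flat points are dense in $L$.

Let $V_0$ be the set of $j$-th coordinates of $j$-flat points. By symmetry, it does not depend on $j$. By density, its closure $V$ in $(0,1)$ cuts $L$. Some finite subset of $V$ therefore has weight greater than $M$. Since $\sigma$ is continuous, we can replace its points by distinct nearby points of $V_0$. ∎

**Gaussian offsets.** Let $\bar\Phi$ be the standard normal tail. Define $b_\pm$ by $\bar\Phi(b_-)=e^{-T/2}$ and $\bar\Phi(b_+)=4e^{-T}$. Then $0<b_-<b_+\le\sqrt{2T}$. Since $(-\ln\bar\Phi)'(b)\le b+1$ for $b\ge0$,
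$$b_+-b_-\ge\frac{T/2-\ln4}{\sqrt{2T}+1}\ge0.08\sqrt T\qquad(T\ge4).$$
Fix a closed interval $J\subset(b_-,b_+)$ of length $|J|=0.075\sqrt T$.

**The distribution.** Fix $M<\kappa_\gamma$ and take $W$ from Lemma A.2. For each $j$ and $a\in W$, define the box
$$B_{j,a}=\Big\{x:\ \frac{\sqrt n\,(a-x_j)}{\sigma(a)}\in J,\quad|x_l-z_l^{j,a}|\le\frac D{\sqrt n}\ \text{ for all }l\ne j\Big\}.$$
Let $\mu_n$ be the sum of uniform measures on these boxes, with masses $0.9\,\sigma(a)|J|/\sqrt n$.

For large $n$, the boxes lie in the cube, and those with index $j$ have disjoint $j$-th projections. They contribute at most $0.9$ to the $j$-th marginal density. We fix the constant $D$ so large that all other boxes together contribute at most $0.05$.

By (1), the measure $P_{n,t}=\bar\mu_n+th\,\Pi$ is a copula for all $|t|\le t_0$, where $t_0>0$ does not depend on $n$. For fixed $t$, it converges in total variation to $(1+th)\Pi$.

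Consider the event $F=\{N(\lambda)\ge k\}$. By (3) and (4), its probability under $P_{n,t}$ tends to $1$ for each $t>0$ and to $0$ for each $t<0$. This probability is continuous in $t$. For large $n$ we can therefore choose $t_n\to0$ such that
$$\mathbb P(F)=3e^{-T}\qquad\text{under }P_n=P_{n,t_n}.$$
Then $P_n\to\Pi$ in total variation.

**The threshold follows at most one coordinate.** We claim that, for all large $n$, there is at most one index $j$ whose boxes contain stable points.

Suppose not. Along a subsequence there are stable points $x^n\in B_{j,a}$ and $y^n\in B_{l,a'}$, with $j\ne l$ and $a,a'$ fixed. We may also assume that their offsets converge:
$$\frac{\sqrt n\,(a-x^n_j)}{\sigma(a)}\to b\in J,\qquad\frac{\sqrt n\,(a'-y^n_l)}{\sigma(a')}\to b'\in J.$$

Since $P_n\to\Pi$, the central limit theorem for bounded triangular arrays shows that
$$\frac{\sqrt n\,(\psi_{n,j}(x^n_j)-a)}{\sigma(a)}\qquad\text{and}\qquad\frac{\sqrt n\,(\psi_{n,l}(y^n_l)-a')}{\sigma(a')}$$
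converge jointly to independent normal variables with means $-b$ and $-b'$ and variance $1$. Moreover, $\psi_n(x^n)-z^{j,a}$ and $\psi_n(y^n)-z^{l,a'}$ are $O_{\mathbb P}(n^{-1/2})$.

Put $I=\{\hat s(x^n)\ge\lambda\}$ and $I'=\{\hat s(y^n)\ge\lambda\}$. Flatness now gives
$$\begin{gathered}\mathbb P(I)\to\bar\Phi(b)>4e^{-T},\qquad\mathbb P(I')\to\bar\Phi(b')>4e^{-T},\\ \mathbb P(I\cap I')\to\bar\Phi(b)\bar\Phi(b')<e^{-T}.\end{gathered}\tag{7}$$

By (2), we have $p(x^n)\ge\mathbb P(I)-\mathbb P(F)>e^{-T}$ for large $n$. As $x^n$ is stable, it follows that $1-p(x^n)<e^{-T}$. Using (2) again gives $\mathbb P(F\setminus I)<e^{-T}$. The same argument applies to $I'$. Hence
$$\mathbb P(I\cap I')\ge\mathbb P(F)-2e^{-T}=e^{-T},$$
which contradicts (7). This proves the claim.

For at least $d-1$ indices $j$, all the boxes therefore consist of unstable points. For all large $n$,
$$\sqrt n\,\mathcal R_n(P_n,\gamma)\ge0.9\,(d-1)\,|J|\sum_{a\in W}\sigma(a)\ge\frac{dM\sqrt T}{30}.$$
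Letting $M\uparrow\kappa_\gamma$ completes the proof. ∎
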